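# Double Adaptive Gradient Methods That Are Optimal for Every Slope Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive mini-batch sizes are meant to save samples where the objective is steep and to spend them where it is flat. In this paper, we determine how much can be saved. We describe a landscape by its *slope profile*, a lower bound on the squared norm of the gradient mapping at each objective value. The profile need not be monotone, so cliffs, plateaus and near-saddles may occur in any order. For every Lipschitz profile, we find the stochastic first-order oracle (SFO) complexity of large finite sums up to constant factors. Under population smoothness, it is an integral over objective values. Under average smoothness, it depends on the order of the flat parts: each stretch of length $\sigma/L$ costs one gradient estimate, at the precision of its flattest point. Two double adaptive methods attain these bounds without knowing the profile, and they allow nonsmooth regularization. The lower bounds hold for all randomized algorithms.

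## Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $f$ is smooth and may be nonconvex, and $h$ is proper, closed and convex.

The 2AdaSGD and 2AdaSPIDER methods of (Huang and Luo 2025) solve (1) with an adaptive matrix and an adaptive batch size. The batch size is proportional to $\sigma^2/\beta$, up to a cap, where $\beta$ averages the squared norms of recent stochastic gradient mappings. Their SFO bounds, like the worst-case bounds of (Ji et al. 2020), replace every batch by the cap. They therefore show no gain from adaptation. This leads to our question:

*Given how steep the objective is at each height, how many samples does the descent require? Can a batch size computed from past gradient mappings achieve this number on every landscape?*

Results under the Polyak–Łojasiewicz (PL) and Kurdyka–Łojasiewicz (KL) conditions address landscapes whose slope bound decreases steadily toward the minimum. They do not capture a gradient that becomes small and then large again, which is when a batch size has reason to move in both directions.

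| Reference | Profiles | Smoothness | Bound |
|---|---|---|---|
| (Huang and Luo 2025) | worst case | population, individual | upper |
| (Arjevani et al. 2023) | worst case | population, average | lower |
| (Fatkhullin et al. 2022) | convex, with rates for power laws | population, average | upper |
| (Masiha, Kiyavash, and Thiran 2026) | power laws | population | lower |
| (Ou and Wang 2026) | linear | population | both, up to logarithms |
| (Jastrzębski 2026) | worst case, linear | population | upper |
| This paper | arbitrary Lipschitz | population, average | both, up to constants |

Table 1: SFO complexity results, classified by the slope profiles they cover.

Our contributions are as follows:

1) We propose two landscape adaptive methods, LA-SGD and LA-SPIDER. They replace the finite averaging window by a harmonic sum with a power-law memory. We bound their SFO complexity for every profile, assuming only a second moment for the noise.
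2) We prove matching lower bounds for each profile separately. The main tool is a smooth function that realizes a prescribed profile along a hidden polygonal path and respects it everywhere else.
3) We show that the benefit of variance reduction depends on the order of the flat parts. Rearranging a profile can change its complexity by an arbitrarily large factor.

## Related Work

### Adaptive Batch Size Methods

Batch sizes based on past gradients were analyzed by (Ji et al. 2020) and combined with adaptive matrices by (Huang and Luo 2025). Recently, (Jastrzębski 2026) analyzed an uncapped rule that matches tuned SGD under the PL condition without knowing the PL constant.

Our methods borrow two ideas. Doubling and halving a threshold comes from stochastic trust-region methods (Blanchet et al. 2019; Jin, Scheinberg, and Xie 2023). The recursive gradient estimator is SARAH/SPIDER (Nguyen et al. 2017; Fang et al. 2018).

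### Complexity under Gradient Dominance

Upper bounds under KL conditions appear in (Fatkhullin et al. 2022). The deterministic PL lower bound is due to (Yue, Fang, and Lin 2023). The closest stochastic lower bounds are those of (Masiha, Kiyavash, and Thiran 2026) and (Ou and Wang 2026). Both concern power laws under population smoothness, and the latter also treats heavy tails. For variance reduction under a local power law, (Masiha et al. 2024) found the optimal exponent of the accuracy.

We hide directions by random rotations and insensitive zones (Woodworth and Srebro 2016; Carmon et al. 2020), and by rarely informative samples (Arjevani et al. 2023). The function to which we apply these devices is, to our knowledge, new.

## Notations

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. The average gradient over a batch $\mathcal B$, drawn uniformly with replacement, is $\nabla f_{\mathcal B}$. The letters $c,C$ denote positive absolute constants that may change between lines. The *level* of $x$ is $F(x)-F^*$, and the gradient mapping is
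$$\mathcal G(x)=L\big(x-\operatorname{prox}_{h/L}(x-\nabla f(x)/L)\big).$$
It equals $\nabla f(x)$ when $h=0$.

## Preliminaries

Fix $L,\sigma>0$ and $0<\epsilon\le\Delta/2$. The goal is to find a point of level at most $\epsilon$.

**Assumption 1.** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.

**Assumption 2.** $F^*=\inf F$ is finite and $F(x_0)-F^*\le\Delta$.

**Assumption 3** (population smoothness). $\nabla f$ is $L$-Lipschitz.

**Assumption 4** (average smoothness). $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.

**Assumption 5.** Every adaptive matrix satisfies $\rho I\preceq A\preceq\kappa\rho I$, where $\rho>0$. It may depend on all samples seen so far, including the current batch.

A *profile* is an $L$-Lipschitz function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$ and $\Phi>0$ elsewhere.

**Assumption 6.** $\|\mathcal G(x)\|^2\ge\Phi(F(x)-F^*)$ whenever the level of $x$ lies in $[\epsilon,\Delta]$.

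Assumption 4 implies Assumption 3. The Lipschitz condition on $\Phi$ reflects smoothness: along a gradient flow, $\|\nabla f\|^2$ changes at most $2L$ times as fast as $f$. We write $\Phi_{\min}=\min_{[\epsilon,\Delta]}\Phi$.

A profile describes a one-dimensional hill. Level $u$ lies at horizontal position $s(u)=\int_u^\Delta\Phi^{-1/2}$. Let $R=s(\epsilon)$, let $u(s)$ be the inverse function, and let $\varphi(s)=\sqrt{\Phi(u(s))}$ be the slope. Cut $[0,R]$ into consecutive closed *blocks* $I_1,I_2,\dots$ of length $\sigma/L$, the last possibly shorter. Define
$$\mathcal C_0=\int_\epsilon^\Delta\frac{L\,du}{\Phi(u)},\qquad
\mathcal C_{\rm pop}=\mathcal C_0+\int_\epsilon^\Delta\frac{L\sigma^2\,du}{\Phi(u)^2},\qquad
\mathcal C_{\rm avg}=\mathcal C_0+\sum_j\frac{\sigma^2}{\min_{I_j}\varphi^2}.\tag{2}$$

## Landscape Adaptive Gradient Methods

Algorithm 1 contains both methods. It works in rounds, each with a slope threshold $\tau_k$ and an allowed path length $r_k$.

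---

**Algorithm 1:** LA-SGD ($\varsigma=0$) and LA-SPIDER ($\varsigma=\sigma$)

**Input:** $x_0$, a budget $N$, and $\alpha>0$. Set $\eta=\rho/L$ and $\tau_0=\gamma=\sigma\sqrt{70/N}$.

**For** rounds $k=0,1,\dots$:

1. If $\sum_{j\le k}(1+\sigma^2/\tau_j^2)>N$, output $x_k$ (*budget exit*).
2. Compute
$$\beta_k^{-1}=\sum_{j=0}^k\tau_j^{-2}(k-j+1)^{-3/2},\qquad r_k=\max(\tau_k,\varsigma)/L.\tag{3}$$
Set $y=x_k$, $r=r_k$ and $v=\nabla f_{\mathcal B}(y)$, with $|\mathcal B|=\lceil\alpha\sigma^2/\beta_k\rceil$.
3. Generate an adaptive matrix $A$ and compute
$$y^+=\arg\min_x\Big\{\langle v,x\rangle+\tfrac1{2\eta}(x-y)^\top A(x-y)+h(x)\Big\},\qquad g=L(y-y^+).$$
4. If $\|g\|<\tau_k$, the round ends in *failure*. Set $x_{k+1}=y$ and $\tau_{k+1}=\tau_k/2$. If also $\tau_k=\gamma$, output $x_{k+1}$ (*floor exit*).
5. Otherwise move from $y$ toward $y^+$ by the distance $l=\min(r,\|y^+-y\|)$, reaching $y'$, and set $r\leftarrow r-l$. If $r=0$, the round ends in *success*, with $x_{k+1}=y'$ and $\tau_{k+1}=2\tau_k$.
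6. If $r>0$, draw $\mathcal I$ with $|\mathcal I|=\lceil\alpha\sigma Ll/\beta_k\rceil$. Set $v\leftarrow v+\nabla f_{\mathcal I}(y')-\nabla f_{\mathcal I}(y)$ and $y\leftarrow y'$, and return to line 3.

---

### LA-SGD Algorithm

When $\varsigma=0$, a round takes at most one step, and line 6 is never reached. After a flat region, a noisy step could throw the iterate back across it, and the crossing would have to be paid for again. The memory in (3) makes this unlikely over the whole future of the run. The exponent $3/2$ exceeds $1$, so the memory costs only a constant factor. It is below $2$, which makes the risk of returning summable.

### LA-SPIDER Algorithm

When $\varsigma=\sigma$, one estimate is carried along a path of length up to $\sigma/L$. Each inner batch is proportional to the length of its step. Thus the outer batch, the inner batch and the epoch length all adapt.

## Convergence Analysis

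The proofs are in the Appendix. The *population model* means Assumption 3, $\varsigma=0$ and $\mathcal C=\mathcal C_{\rm pop}$. The *average model* means Assumption 4, $\varsigma=\sigma$ and $\mathcal C=\mathcal C_{\rm avg}$.

**Theorem 1.** *There are an absolute constant $\alpha$ and a constant $C_\kappa$, depending only on $\kappa$, such that the following holds in either model. Let Assumptions 1, 2, 5 and 6 hold with $\sigma^2\ge\Phi_{\min}$. Algorithm 1 makes at most $12\alpha N$ SFO calls. If $N\ge C_\kappa\mathcal C$, its output has level at most $\epsilon$ with probability at least $3/4$.*

**Remark 1.** The algorithm uses none of $\Phi$, $\Delta$ and $\epsilon$, and it returns its last iterate. If $\sigma^2<\Phi_{\min}$, one may run it with the larger variance bound $\Phi_{\min}$, for which $\mathcal C=O(\mathcal C_0)$.

For the lower bound, an algorithm may choose any pair $(i,x)$ at each call, and it receives $f_i(x)$ and $\nabla f_i(x)$. It may be randomized and may know all parameters, including $\Phi$.

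**Theorem 2.** *There are absolute constants $c_0,c>0$ such that the following holds in either model. Let $\Phi$ be any $c_0L$-Lipschitz profile, let $n\ge1+\sigma^2/\Phi_{\min}$, and let $d$ be sufficiently large. For every algorithm making at most $c\,\mathcal C$ calls, there is an instance of that model with $h=0$ such that:*

- *Assumptions 1 and 2 hold, and $\|\nabla f(x)\|^2\ge\Phi(f(x)-f^*)$ for all $x\in\mathbb R^d$;*
- *the output has level at most $\epsilon$ with probability at most $1/4$.*

**Remark 2.** The minimax complexity is therefore $\Theta(\mathcal C)$ for each such profile, and Algorithm 1 attains it for all of them at once. The constant $c_0$ plays the role of the requirement $L/\mu\ge C$ in PL lower bounds. Replacing $\Phi$ by $c_0\Phi$ changes (2) only by a constant factor. The condition on $n$ is the regime in which no step needs more than a full batch.

**Remark 3.** If $\Phi$ is nondecreasing, comparing each block with the next gives
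$$\mathcal C_{\rm avg}=\Theta\Big(\mathcal C_0+\frac{\sigma^2}{\Phi(\epsilon)}+L\sigma\int_\epsilon^\Delta\Phi^{-3/2}du\Big).$$
A profile equal to a constant $\phi$ on $[\epsilon,\Delta]$ gives the familiar orders $\phi^{-2}$ and $\phi^{-3/2}$ in the two models.

Now let $\Phi(u)=\mu u^{2/a}$ on $[0,\Delta]$, with $1\le a\le2$. Then $\mathcal C_{\rm pop}=\Theta(\mathcal C_0+L\sigma^2\mu^{-2}\epsilon^{1-4/a})$, which agrees with (Masiha, Kiyavash, and Thiran 2026) and (Ou and Wang 2026). In the average model we obtain the tight dependence on all parameters:
$$\Theta\big(\mathcal C_0+\sigma^2\mu^{-1}\epsilon^{-2/a}+L\sigma\mu^{-3/2}\epsilon^{1-3/a}\big).$$

## Examples

### The Order of the Flat Parts Matters

Take $L=\sigma=1/c_0$, so that blocks have length $1$. For an integer $J\ge2$ and small $\nu>0$, let
$$\varphi(s)=\min\{1/(4J),\ \nu+\operatorname{dist}(s,S)/2\},\qquad 0\le s\le J.$$
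Put $\epsilon=1/16$ and $\Delta=\epsilon+\int\varphi$. Extend $\Phi$ linearly to zero below $\epsilon$, and by a constant above $\Delta$. The $J$ dips are either *spread*, $S=\{j-\frac12\}_{j=1}^J$, or *packed*, $S=\{(j-\frac12)/J\}_{j=1}^J$. As $\nu\to0$, (2) gives the following orders.

| | $\mathcal C_{\rm pop}$ | $\mathcal C_{\rm avg}$ |
|---|---|---|
| spread | $J\nu^{-2}$ | $J\nu^{-2}$ |
| packed | $J\nu^{-2}$ | $\nu^{-2}$ |

Variance reduction gains a factor $J$ on packed dips and nothing on spread dips. The two profiles are rearrangements of each other, so no integral of a function of $\Phi(u)$ describes the average model. Using the best nondecreasing minorant of $\Phi$ would give only the orders $\nu^{-4}$ and $\nu^{-3}$.

### A Fixed Window Is Not Enough

Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Let $n$ be large and even, with half of the $f_i$ equal to $2f$ and half equal to $0$. Take $h=0$, $L=2$, $\sigma=1$, $\Phi(u)=\min(u,1)$ and $x_0=\Delta=1/\epsilon$. Algorithm 1 then needs $O(\epsilon^{-1})$ calls.

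Run 2AdaSGD with $A_t=I$, a fixed window $m$, and its recommended parameters $\alpha_1=\alpha_2=4$ and $\eta\le1/4$. Its gradient estimates lie in $[0,2]$, so it spends $\Omega(1/\epsilon)$ iterations in $\{x\ge1\}$. There, given any past, the next estimate is at least $1$ with probability at least $1/2$. The following $m$ batches then have size at most $4m$, and they contain only zero components with probability at least $4^{-4m^2}$. In that event $\beta=0$, and the next batch has the capped size $\lfloor4/\epsilon\rfloor$. The expected cost is thus $\Omega(\epsilon^{-2})$, with a small constant depending on $m$.

The estimates of 2AdaSPIDER also stay in $[0,2]$ on this region. With inner batch and epoch length $\lceil\epsilon^{-1/2}\rceil$, it therefore pays $\Omega(\epsilon^{-3/2})$.

## Conclusion

We determined the SFO complexity of descending an arbitrary Lipschitz slope profile under population and average smoothness. One history-based batch rule attains it without knowing the profile. We have not optimized the constants. The lower bounds do not cover small $n$, fixed dimension, or individually smooth components.

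## Appendix

Rescaling $x$ multiplies $L$, $\Phi$ and $\sigma^2$ by a common factor and leaves (2) unchanged. We take $L=1$ until the final rescaling in Section C. Then $\Phi(u)\le u$, the slope $\varphi$ is $\frac12$-Lipschitz, and
$$\mathcal C_0=\int_0^R\varphi^{-1}ds,\qquad \mathcal C_{\rm pop}=\mathcal C_0+\sigma^2\int_0^R\varphi^{-3}ds.$$

### A. The Complexity Measures

**Lemma 1.** *In either model:*

*(i) $\mathcal C_0\ge\log(1+\Delta/(4\Phi_{\min}))\ge1/3$, and $\sigma^2/\Phi_{\min}\le3\mathcal C$.*

*(ii) If points $s_i\in[0,R]$ satisfy $s_{i+1}-s_i\ge a\max(\varphi(s_i),\varsigma)$ with $0<a\le1$, then $\sum_i(1+\sigma^2/\varphi(s_i)^2)\le C\mathcal C/a$.*

*Proof.* (i) A minimizer of $\Phi$ on $[\epsilon,\Delta]$ is an endpoint of a subinterval of length $\Delta/4\ge\Phi_{\min}/2$. At distance $t$ from it, $\Phi\le\Phi_{\min}+t$. Integrating proves the claims for $\mathcal C_0$ and $\mathcal C_{\rm pop}$. The claim for $\mathcal C_{\rm avg}$ is immediate.

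(ii) Part (i) handles the last point. For the others, the intervals $[s_i,s_i+a\varphi(s_i))$ are disjoint, and $\varphi\le\frac32\varphi(s_i)$ on each. This bounds the number of points by $C\mathcal C_0/a$ and the full sum by $C\mathcal C_{\rm pop}/a$. In the average model, use instead that each block contains at most $1+1/a$ points. ∎

For $0<s_1<\dots<s_T<R$, put $\varphi_k=\varphi(s_k)$ and $w_k=\max(\varphi_k,\varsigma)/8$. Call the sequence *$\varsigma$-admissible* if, for all $k\ge2$,
$$s_k-s_{k-1}\ge4\max(w_{k-1},w_k),\qquad\varphi\ge\varphi_k/4\ \text{ on }[s_k-2w_k,s_k].\tag{4}$$

**Lemma 2.** *Some $0$-admissible sequence has $T\ge c\,\mathcal C_0$ and $\sum_k(1+\sigma^2/\varphi_k^2)\ge c\,\mathcal C_{\rm pop}$. Moreover, either $\mathcal C_{\rm avg}\le C\mathcal C_0$, or some $\sigma$-admissible sequence has $\sum_k\sigma^2/\varphi_k^2\ge c\,\mathcal C_{\rm avg}$.*

*Proof.* Take $s_1$ close to $0$, and set $s_{k+1}=s_k+\varphi_k$ while this is less than $R$. On $[s_k,s_k+\varphi_k]\cap[0,R]$ we have $\varphi_k/2\le\varphi\le3\varphi_k/2$. This gives (4) and the first claim.

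For the second, let $\omega_j=\sigma^2/\min_{I_j}\varphi^2$ and $\omega_0=0$. A full block with $\omega_j\le1$ has $\int_{I_j}\varphi^{-1}\ge\frac23\omega_j$. Hence the blocks with $\omega_j\le1$ contribute at most $C\mathcal C_0$. The blocks with $\omega_j<\omega_{j-1}/2$ contribute at most half of $\sum_j\omega_j$.

Discard both kinds. Unless $\mathcal C_{\rm avg}\le C\mathcal C_0$, the remaining blocks of one parity contribute at least $c\,\mathcal C_{\rm avg}$. In each of them, pick an interior point where $\varphi\le2\min_{I_j}\varphi$. These points are at least $\sigma$ apart and have $w_k\le\sigma/4$. Together with $\omega_{j-1}\le2\omega_j$, this gives (4). ∎

### B. Proof of Theorem 1

For the analysis, let the rounds continue forever, ignoring both exits. Write $\mathbb E_k,\mathbb P_k$ for conditioning on the history before round $k$. Let $e_k$ be the largest value of $\|v-\nabla f(y)\|$ at line 3 during round $k$, and put
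$$u_k=F(x_k)-F^*,\qquad c_k=1+\sigma^2/\tau_k^2,\qquad m_k=\tau_kr_k,\qquad M_{k,t}=\sum_{j=k}^tm_j.$$

**Lemma 3.** *Let $e=\|v-\nabla f(y)\|$ at line 3. Then, with $y'$ and $l$ as in line 5,*
$$\|\mathcal G(y)\|\le\kappa\|g\|+e,\qquad F(y')\le F(y)-l\,(\|g\|/2-e).\tag{5}$$
*Also $\mathbb E_ke_k^2\le8\beta_k/\alpha\le8\tau_k^2/\alpha$. For $\alpha\ge1$, the algorithm makes at most $12\alpha N$ calls.*

*Proof.* The inequalities (5) follow from standard proximal estimates. Let $H=A/\eta$, so that $I\preceq H\preceq\kappa I$. Optimality gives $Hg-v\in\partial h(y-g)$ and $\mathcal G(y)-\nabla f(y)\in\partial h(y-\mathcal G(y))$. Monotonicity of $\partial h$ yields $\|g-\mathcal G(y)\|\le e+(\kappa-1)\|g\|$, which proves the first inequality.

The first inclusion also gives $h(y-g)-h(y)-\langle v,g\rangle\le-\|g\|^2$. Convexity of $h$ and smoothness of $f$ then give $F(y')-F(y)\le-l\|g\|+le+l^2/2$. Since $l\le\|g\|$, the second inequality follows.

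Line 6 is reached only if $\tau_k<\varsigma$, and then $r_k=\sigma$. Within a round, the errors $v-\nabla f(y)$ form a martingale. Its initial variance is at most $\beta_k/\alpha$. A step of length $l$ adds conditional variance at most $l\beta_k/(\alpha\sigma)$, and these lengths sum to at most $\sigma$. Doob's inequality gives the bound on $e_k$.

Each use of line 6 follows a step of length at least $\tau_k$. So round $k$ costs at most
$$1+\alpha\sigma^2/\beta_k+2(\sigma/\tau_k+\alpha\sigma^2/\beta_k)\le2+4\alpha\sigma^2/\beta_k.$$
Sum over the executed rounds, using $\sum_jj^{-3/2}<3$ and line 1. ∎

Call round $k$ *regular* if $\sum_{j=k}^tr_je_j\le M_{k,t}/72$ for every $t\ge k$. In particular, a regular round has $e_k\le\tau_k/72$.

**Lemma 4.** *For a sufficiently large absolute constant $\alpha$, $\mathbb P_k(\text{round }k\text{ is not regular})\le10^{-3}$.*

*Proof.* Let $S_t=\sum_{j=k}^t\tau_j^2$, $S_t'=\sum_{j=k}^t\tau_j$ and $p=t-k+1$. By (3) and Cauchy–Schwarz, $\beta_t^{-1}\ge p^{1/2}/S_t$. Also $\beta_t^{-1}\ge p^{-3/2}\tau_k^{-2}$. Their geometric mean with weights $3/4$ and $1/4$ gives
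$$\beta_t\le S_t^{3/4}\tau_k^{1/2},\qquad\text{and hence}\qquad\beta_t\le\tau_t\sqrt{\beta_t}\le\tau_t(S_t')^{3/4}\tau_k^{1/4}.$$

If $r_t=\tau_t$, then $M_{k,t}\ge S_t$ gives $r_t^2\beta_t/M_{k,t}^2\le\tau_k^{1/2}\tau_t^2S_t^{-5/4}$. If $r_t=\varsigma$, then $M_{k,t}\ge\varsigma S_t'$ gives the bound $\tau_k^{1/4}\tau_t(S_t')^{-5/4}$. By comparison with an integral, each bound sums over $t\ge k$ to at most $5$. Thus, on every sample path,
$$\sum_{t\ge k}r_t^2\beta_t/M_{k,t}^2\le10.$$

We finish with the Hájek–Rényi argument. Put $X_j=r_j(e_j-\mathbb E_je_j)$. The martingale $Y_t=\sum_{j=k}^tX_j/M_{k,j}$ has $\mathbb E_kY_t^2\le80/\alpha$. Summation by parts gives $\sum_{j=k}^tX_j\le2M_{k,t}\sup_j|Y_j|$. Therefore
$$\sum_{j=k}^tr_je_j\le M_{k,t}\Big(\sqrt{8/\alpha}+2\sup_j|Y_j|\Big).$$
Doob's maximal inequality completes the proof. ∎

The next lemma shows that a regular success makes permanent progress.

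**Lemma 5.** *If round $k$ is regular and successful, then $u_t<u_k$ for all $t>k$. If also $\epsilon<u_t$ and $u_k\le\Delta$, then $s(u_t)-s(u_k)\ge r_k/(16\kappa)$.*

*Proof.* Fix $t\ge k+1$, and let $\Sigma$ be the sum of $m_j$ over the successful rounds $j\in[k+1,t]$. A success multiplies $m_j$ by at most $4$, and a failure by at most $1/2$. Telescoping gives $M_{k+1,t}\le2m_{k+1}+7\Sigma$, so $M_{k,t}\le9m_k+7\Sigma$. By (5) and regularity, $u_{t+1}\le u_{k+1}-\Sigma/2+M_{k,t}/72$. Hence
$$u_t\le u_{k+1}+m_k/8\qquad\text{for all }t>k.\tag{6}$$

Let step $i$ of round $k$ start at level $a_i$, with mapping $g_i$ and length $l_i$. Since $\|g_i\|\ge\tau_k\ge4e_k$, it lowers the level by at least $l_i\|g_i\|/4$. So the intervals $J_i=(a_i-l_i\|g_i\|/4,\,a_i]$ are disjoint subsets of $[u_{k+1},u_k]$.

Let $\omega=4/\|g_i\|$ on $J_i$ and $\omega=0$ elsewhere. Then $\int\omega=r_k$ and $\omega\le4/\tau_k$. By (6), $\int_{u_t}^\infty\omega\ge r_k/2$. In particular, $u_t<u_k$.

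Under the additional conditions, any $J_i$ meeting $(u_t,\infty)$ has $a_i\in[\epsilon,\Delta]$. On this interval, Assumption 6 and (5) give
$$\Phi\le\Phi(a_i)+\|g_i\|^2/4\le4\kappa^2\|g_i\|^2.$$
Thus $\omega\le8\kappa\Phi^{-1/2}$ on $(u_t,u_k]$, and integration proves the claim. ∎

*Proof of Theorem 1.* Let $K$ be the number of executed rounds. The event $\{k<K\}$ is determined before round $k$, and $\sum_{k<K}c_k\le N$. Executed rounds have $\tau_k\ge\gamma$. At most $70$ of them have $\tau_k=\gamma$, because $\sigma^2/\gamma^2=N/70$.

Put $z_k=\|\mathcal G(x_k)\|/\tau_k$ and $Z=4000\kappa$. The map $\mathcal G$ is $3$-Lipschitz and $r_k/\tau_k\le c_k$, so a success gives $z_{k+1}\le z_k/2+2c_k$. By (5), a failure gives $z_{k+1}\le2\kappa+2e_k/\tau_k$. Hence $z_k\le2^{-k}z_0+\tilde z_k$, where
$$\tilde z_0=0,\qquad\tilde z_{k+1}=\tilde z_k/2+2\kappa c_k+2e_k/\tau_k.$$
It follows that $\mathbb E\sum_{k<K}\tilde z_k\le8\kappa N$.

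Let $X$ count the rounds $k<K$ with $\tilde z_k>Z-1$. Let $\Sigma_I$ be the sum of $c_k$ over the irregular rounds $k<K$. Lemma 4 gives $\mathbb E\Sigma_I\le N/1000$. By Markov's inequality and Lemma 4, with probability at least $1-0.05-0.12-0.07>3/4$, the following all hold:

- $2X\le N/10$;
- $12\Sigma_I\le N/10$;
- every executed round with $\tau_k=\gamma$ is regular.

We work on this event. If round $0$ succeeds, Lemma 5 gives $u_t\le\Delta$ for all $t$. If it fails, the algorithm exits, and $u_1\le\Delta$ by (5).

*Floor exit.* By (5), the output satisfies $\|\mathcal G\|^2\le4\kappa^2\gamma^2=280\kappa^2\sigma^2/N$. For large $C_\kappa$, Lemma 1(i) makes this less than $\Phi_{\min}$. The level of the output is at most $\Delta$, so Assumption 6 forces it below $\epsilon$.

*Budget exit.* Call a round $k<K$ *marked* if it is regular and successful and has $z_k\le Z$. Let $\Sigma_M$ be the sum of $c_k$ over the marked rounds. We show that $\Sigma_M\ge N/8$.

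Consecutive terms of $(\sigma^2/\tau_k^2)_{k<K}$ have ratio $4$ or $1/4$. So their sum is at most twice the sum of the local maxima. The two end terms are at most $N/70$ each. An interior maximum $k$ is a success preceded by a failure, and it is marked if rounds $k-1$ and $k$ are regular. Therefore
$$\sum_{k<K}\sigma^2/\tau_k^2\le2\,(2N/70+\Sigma_M+5\Sigma_I).$$
Since $\tau_K\ge\tau_0$, at least half of the rounds succeed. Therefore
$$K\le2\big(\Sigma_M+\Sigma_I+X+1+(\log_2z_0)_+\big).$$

Applying (5) to an exact proximal gradient step gives $\|\mathcal G(x_0)\|^2\le2\Delta$, so $z_0^2\le N\Delta/\Phi_{\min}$. The exit condition and $c_K\le1+N/70$ now yield
$$N<\sum_{k\le K}c_k\le N/14+4\Sigma_M+12\Sigma_I+2X+3+\log_2(N\Delta/\Phi_{\min}).$$
For large $C_\kappa$, Lemma 1(i) bounds the last two terms together by $N/10$. Thus $\Sigma_M\ge N/8$.

A marked round with $u_k>\epsilon$ has $\sqrt{\Phi(u_k)}\le Z\tau_k$, and so $c_k\le Z^2(1+\sigma^2/\Phi(u_k))$. By Lemma 5, the positions $s(u_k)$ of these rounds satisfy Lemma 1(ii) with $a=1/(16\kappa Z)$. Their total contribution to $\Sigma_M$ is at most $C\kappa Z^3\mathcal C$, which is less than $N/8$ for large $C_\kappa$. Hence some marked round has $u_k\le\epsilon$, and Lemma 5 gives $u_K<\epsilon$. ∎

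### C. Proof of Theorem 2

Notation in this section is independent of Section B. Fix a $\varsigma$-admissible sequence and put $u_k=u(s_k)$. Add the point $s_{T+1}=s_T+2\sqrt{u_T}$, and let $\ell_k=s_{k+1}-s_k$. Note that $\ell_k\ge\varphi_k/2$ for all $k\le T$. Choose $\theta>0$ with $64\theta\le\min_k\varphi_k$ and $\varphi_1\theta\le\Delta-u_1$.

We bend the hill at each $s_k$ into a new coordinate direction. The resulting thickened path is $\Gamma=\bigcup_k\Gamma_k\subset\mathbb R^T$, where
$$\Gamma_k=\{z:\ z_i=\ell_i\ (i<k),\ \ z_k\in[-2\theta,\ell_k],\ \ z_i\in[-2\theta,0]\ (i>k)\}.$$
The position of $z\in\Gamma$ is $\pi(z)=s_1+\sum_i(z_i)_+$. The $k$th *corner* is the convex set $Z_k=\Gamma_k\cap\{z_k\le0\}$, and we write $D_k(y)=\operatorname{dist}(y,Z_k)$. For $z\in\Gamma$,
$$D_k(z)=|\pi(z)-s_k|\quad\text{if }z_k<\ell_k\text{ and either }k=1\text{ or }z_{k-1}>0.\tag{7}$$

#### A smooth valley around the path

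We first need a penalty that vanishes on $\Gamma$ and has a large gradient away from it, uniformly in $T$ and the $\ell_k$. For $y\in\mathbb R^T$, put
$$a_i=(\ell_i-y_i)_+^2,\qquad b_i=(y_i)_+^2,\qquad A_j=\sum_{i\le j}a_i,\qquad B_j=\sum_{i>j}b_i.$$
The segments $V_j=\{A_{j-1}\}\times[B_j,B_{j-1}]$ and $H_j=[A_{j-1},A_j]\times\{B_j\}$ form a planar staircase from $(0,B_0)$ to $(A_T,0)$. It meets the diagonal at $(q,q)$, where
$$q=\min_k\max(A_{k-1},B_k).$$
This formula shows that $\sqrt q$ is $1$-Lipschitz in $y$.

Fix a symmetric function $\varrho(A,B)\ge0$ that is smooth away from the origin and homogeneous of degree $-1$. Require it to be positive at $(1,1)$ and zero outside the cone $\{A/2\le B\le2A\}$. Define
$$Q(y)=\sum_{j=1}^T\int_{A_{j-1}}^{A_j}\!\int_0^{B_j}\varrho\,dB\,dA,\qquad P(y)=\operatorname{dist}\Big(y,\prod_i[-2\theta,\ell_i]\Big)^2.$$
Thus $Q$ is a weighted area under the staircase.

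**Lemma 6.** *The function $Q+P$ is nonnegative and $C$-smooth, and it vanishes on $\Gamma$. Moreover, $\|\nabla(Q+P)(y)\|\ge c\operatorname{dist}(y,\Gamma)$.*

*Proof.* Inside the cone, the region under the staircase lies in $[0,2q]^2$. Hence $Q\le Cq$, and both $Q$ and $\nabla Q$ vanish where $q=0$. In particular, $Q+P=0$ on $\Gamma$.

Suppose $q>0$. The part of the staircase inside the cone lies in $[q/2,2q]^2$ and has length at most $3q$. On it, $\varrho\le C/q$ and $\|\nabla\varrho\|\le C/q^2$. Differentiating $Q$ gives
$$\partial_iQ=-2\sqrt{a_i}\,\mu_i+2\sqrt{b_i}\,\nu_i,\qquad\mu_i=\sum_{j>i}\int_{V_j}\varrho,\qquad\nu_i=\sum_{j<i}\int_{H_j}\varrho,\tag{8}$$
where the integrals are with respect to length. Consequently,
$$0\le\mu_i,\nu_i\le C,\qquad\mu_i=0\text{ if }A_i>2q,\qquad\nu_i=0\text{ if }B_{i-1}>2q.\tag{9}$$
It follows that $\|\nabla Q\|\le C\sqrt q$.

*Smoothness.* Let a dot denote differentiation along a unit vector. Then $|\dot A_j|\le2\sqrt{A_j}$ and $|\dot B_j|\le2\sqrt{B_j}$. Differentiating $\mu_i$ and regrouping the endpoint terms gives
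$$\dot\mu_i=\varrho(A_i,B_i)\dot B_i+\sum_{j>i}\Big(\dot A_{j-1}\int_{V_j}\partial_A\varrho+\dot B_j\int_{H_j}\partial_A\varrho\Big).$$
In every nonzero term, the dotted factor has size at most $2\sqrt{2q}$. So $|\dot\mu_i|\le C/\sqrt q$, and $\dot\mu_i=0$ if $A_i>2q$. Hence $\sum_ia_i\dot\mu_i^2\le C$. Symmetrically, $\sum_ib_i\dot\nu_i^2\le C$.

Since $\sqrt{a_i}$ and $\sqrt{b_i}$ are $1$-Lipschitz functions of $y_i$, the gradient $\nabla Q$ is locally $C$-Lipschitz on $\{q>0\}$. On a segment containing a zero of $q$, use instead $\|\nabla Q\|\le C\sqrt q$ and the Lipschitz property of $\sqrt q$. Thus $Q$ is globally $C$-smooth. The function $P$ is $2$-smooth.

*Gradient bound.* Let $\mu=\sum_j\int_{V_j}\varrho$ and $\nu=\sum_j\int_{H_j}\varrho$. The staircase runs from $(q,q)$ to an axis, so $\mu+\nu\ge c$. Let $p$ be the first index with $A_p\ge q/2$. The segments preceding $H_p$ miss the cone, so $\mu_i=\mu$ and $\nu_i=0$ for $i\le p$. By (8),
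$$\|\nabla Q\|^2\ge4\mu^2A_p\ge2\mu^2q.$$
Symmetrically, $\|\nabla Q\|^2\ge2\nu^2q$. Hence $\|\nabla Q\|^2\ge cq$.

By (8), $\partial_iQ\,\partial_iP\ge0$ for all $i$. Thus $\|\nabla(Q+P)\|^2\ge cq+4P$. Finally, comparing coordinates gives
$$q\le\operatorname{dist}(y,\Gamma)^2\le2q+P,\tag{10}$$
which completes the proof. ∎

#### Placing the profile on the path

Let $\zeta(t)=(1-t)(3t-1)$ on $[0,1]$, and $\zeta(t)=0$ for $t>1$. Then $\zeta(0)=-1$, $\int_0^1\zeta=0$, and $1+\zeta(t)\ge t$ on $[0,1]$. Define
$$\psi(s)=\begin{cases}\varphi(s)+\sum_k\varphi_k\,\zeta(4|s-s_k|/\varphi_k),&s_1\le s\le s_T,\\ \min(s-s_T,\ s_{T+1}-s),&s_T\le s\le s_{T+1},\end{cases}\qquad\Psi(s)=\int_s^{s_{T+1}}\psi.$$
The function $\psi$ is nonnegative and $17$-Lipschitz, and it vanishes at every $s_k$.

For $k\le T$, call $\{|s-s_k|\le\varphi_k/4\}$ *zone $k$*. By (4), the zones have disjoint interiors. On $[s_1,s_T]$, we have $\Psi(s)=u(s)$ outside the zones and at each $s_k$. Therefore
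$$\begin{aligned}&\text{in zone }k:&&\psi(s)\ge|s-s_k|\quad\text{and}\quad\Phi(\Psi(s))\le2\varphi_k^2;\\&\text{outside the zones}:&&\Phi(\Psi(s))\le17\psi(s)^2.\end{aligned}\tag{11}$$
To check the second line on the last edge, use $\Phi(\Psi)\le\varphi_T^2+\psi^2/2$ on its first half and $\Phi(\Psi)\le\Psi=\psi^2/2$ on its second half.

Let $W_k(t)=\int_t^\infty\psi(s_k+t')\mathbf 1_{[0,\ell_k]}(t')\,dt'$. For a large absolute constant $\Lambda$, put
$$F_0(y)=\Lambda\,(Q+P)(y)+\sum_kW_k(y_k).$$
This function is $C$-smooth. For $z\in\Gamma_k$, we have $F_0(z)=\Psi(\pi(z))$ and $\nabla F_0(z)=-\psi(\pi(z))\,\mathbf e_k$.

**Lemma 7.** *Let $z\in\Gamma$ be nearest to $y$, and put $r=\|y-z\|$ and $s=\pi(z)$. Then $\|\nabla F_0(y)\|\ge c\,(r+\psi(s))$.*

*Proof.* Choose $\Lambda$ so that Lemma 6 gives $\Lambda\|\nabla(Q+P)\|\ge102r$. If $r\ge\psi(s)/68$, then $\|\nabla F_0(y)\|\ge102r-\psi(s)-17r\ge17r$, which suffices.

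Otherwise, let $z\in\Gamma_k$. Both $z_k$ and $\ell_k-z_k$ are at least $\psi(s)/17>4r$. By (10), $a_k$ and $b_k$ exceed $2q$ at $y$. So (8) and (9) give $\partial_k(Q+P)(y)=0$. Hence $|\partial_kF_0(y)|\ge\psi(s)-17r\ge\frac34\psi(s)$. ∎

#### Tilting the corners

The corners are stationary points of $F_0$. We tilt each one in the next direction. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For a small absolute constant $\lambda\le1/8$, define
$$\Xi_k(y)=-\lambda\varphi_ky_k\,\chi(D_k^2/w_k^2),\qquad E_k(y)=\Xi_k(y)\,\chi(64y_k^2/\varphi_k^2),\qquad F_1=F_0+\sum_kE_k.$$
By (4), the sets $\{D_k\le w_k\}$ are disjoint. On the $k$th set, $|y_k|\le2w_k$. Since $D_k^2$ is $2$-smooth and $\|\nabla D_k^2\|=2D_k$, the product rule gives
$$\begin{aligned}&|\Xi_k|\le\varphi_kw_k,&&\|\nabla\Xi_k\|\le C\varphi_k,&&\operatorname{Lip}(\nabla\Xi_k)\le C\varphi_k/w_k,\\&|E_k|\le\lambda\varphi_k^2/8,&&\|\nabla E_k\|\le C\lambda\varphi_k,&&\operatorname{Lip}(\nabla E_k)\le C.\end{aligned}\tag{12}$$
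In particular, $F_1$ is $C$-smooth.

The term $E_k$ is negative only if $0<y_k\le\varphi_k/8$. There, (11) gives $W_k\ge3\varphi_k^2/128\ge|E_k|$. Consequently,
$$F_1\ge0,\qquad F_1(\ell_1,\dots,\ell_T)=0,\qquad F_1(y)\ge u_T>\epsilon\ \text{ if }y_T\le0.\tag{13}$$

**Lemma 8.** *For all $y$, $\Phi(F_1(y))\le C\|\nabla F_1(y)\|^2$.*

*Proof. Case 1: $D_k(y)>\varphi_k/32$ for all $k$.* Take $z,r,s$ as in Lemma 7. If $s$ lies in zone $k$, then (7) and (11) give $\varphi_k/32<D_k(y)\le r+\psi(s)$. So, whether or not $s$ lies in a zone, $\Phi(\Psi(s))\le C(r+\psi(s))^2$. Also $|F_0(y)-\Psi(s)|\le\psi(s)r+Cr^2$. Since $\Phi$ is $1$-Lipschitz, Lemma 7 gives
$$\Phi(F_0(y))\le C\|\nabla F_0(y)\|^2.\tag{14}$$

It remains to treat $y$ in the support of some $E_k$. We claim that $r+\psi(s)\ge\varphi_k/64$. Suppose $r<\varphi_k/64$. Then $z_k\le\varphi_k/4$ and $\varphi_k/64\le D_k(z)\le2w_k$. By (4), identity (7) applies. It shows that $s\in[s_k-2w_k,\,s_k+\varphi_k/4]$ and $|s-s_k|\ge\varphi_k/64$. Then $\psi(s)\ge\varphi_k/64$, by (11) inside zone $k$ and by (4) outside it.

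Thus $\|\nabla F_0(y)\|\ge c\varphi_k$. For small $\lambda$, (12) gives $\|\nabla E_k\|\le\|\nabla F_0\|/2$ and $|E_k|\le C\|\nabla F_0\|^2$. So (14) passes to $F_1$. This fixes $\lambda$.

*Case 2: $D_k(y)\le\varphi_k/32$ for some $k$.* Here $\nabla F_1=\nabla F_0-\lambda\varphi_k\mathbf e_k$. Also $|F_1-u_k|\le C\varphi_k^2$, so $\Phi(F_1)\le C\varphi_k^2$. It suffices to prove
$$\partial_kF_0\le C\|\nabla F_1\|,\tag{15}$$
because then $\lambda\varphi_k=\partial_kF_0-\partial_kF_1\le C\|\nabla F_1\|$.

If $q=0$ or $k=1$, then $\partial_kF_0\le0$. Otherwise, $q\le D_k^2$ and $y_{k-1}\ge\ell_{k-1}-D_k\ge15D_k$. So $B_{k-2}>2q$, and $\nu_{k-1}=0$. Hence
$$\nu_k=\int_{H_{k-1}}\varrho\le C\min(1,a_{k-1}/q)\le C\sqrt{a_{k-1}/q}.$$
By (9), $b_k\le2q$ whenever $\nu_k\ne0$. Thus $\partial_kF_0\le2\Lambda\sqrt{b_k}\,\nu_k\le C\sqrt{a_{k-1}}$.

If $a_{k-1}=0$, this proves (15). If $a_{k-1}>0$, then $\partial_{k-1}(Q+P)\le0$, and (11) gives
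$$\partial_{k-1}F_1\le-\psi(s_k-\sqrt{a_{k-1}})\le-\sqrt{a_{k-1}}.$$
Again (15) follows. ∎

#### The finite sum

Let $\tilde\sigma\in\{0,\sigma\}$ and $c_k=1+\tilde\sigma^2/\varphi_k^2\le n$. Put $p_k=\lceil n/c_k\rceil/n$, so that $1/c_k\le p_k\le2/c_k$. Independently draw uniform subsets $S_k\subset\{1,\dots,n\}$ of size $np_k$, and a uniformly random matrix $U\in\mathbb R^{d\times T}$ with orthonormal columns.

With $y=U^\top x-\theta\mathbf 1$, define
$$f_i(x)=\chi\Big(\frac{\|x\|^2}{16M^2}\Big)\Big[F_1(y)+\sum_k\Big(\frac{\mathbf 1_{i\in S_k}}{p_k}-1\Big)\Xi_k(y)\Big]+\Lambda'(\|x\|-M)_+^2.\tag{16}$$
Here $\Lambda'\ge1$ is a large absolute constant. The radius $M$ is large and independent of $d$. In particular, it exceeds $\|\ell+\theta\mathbf 1\|$, $\max_kw_k$ and $\sqrt\epsilon$. The sum over $k$ cancels in the average $f$. By (13), $f^*=0$. We take $x_0=0$, where $f(0)=u_1+\lambda\varphi_1\theta\le\Delta$.

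**Lemma 9.** *The function $f$ is $C$-smooth and satisfies $\Phi(f)\le C\|\nabla f\|^2$. The variance is at most $C\tilde\sigma^2$. If $\varsigma=\sigma$ or $\tilde\sigma=0$, average smoothness holds with constant $C$.*

*Proof.* On $\|x\|\le4M$, (13) and smoothness give $F_1\le CM^2$ and $\|\nabla F_1\|\le CM$. So the product of $F_1$ and the cutoff is $C$-smooth, with gradient norm at most $CM$. Hence $f$ is $C$-smooth.

Multiplication by the cutoff preserves the bounds on $\Xi_k$ in (12). The coefficient of $\Xi_k$ has mean square $1/p_k-1\le\tilde\sigma^2/\varphi_k^2$. At most one $\Xi_k$ is active at each point, which gives the variance bound. At a pair of points at most two are active. They add at most $C\tilde\sigma^2/\min_kw_k^2$ to the squared average smoothness constant, and $w_k\ge\varsigma/8$.

We turn to the profile inequality. If $\|x\|\ge2M$, then $\|\nabla f\|\ge\Lambda'\|x\|-CM\ge\|x\|$, while $\Phi(f)\le f\le C\|x\|^2$. If $\|x\|\le M$, apply Lemma 8. In between,
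$$\nabla f=U\nabla F_1(y)+t\,x/\|x\|,\qquad t=2\Lambda'(\|x\|-M).$$
It suffices to show $\|\nabla f\|\ge t/2$. Indeed, then $\|\nabla F_1\|\le3\|\nabla f\|$, and $\Phi(f)\le\Phi(F_1)+t^2\le C\|\nabla f\|^2$.

If $\|U^\top x\|\le\|x\|/2$, the component of $\nabla f$ orthogonal to the range of $U$ has norm at least $t/2$.

Otherwise $\|U^\top x\|\ge M/2$. By (8) and (9), $\langle\nabla Q,y\rangle\ge-C\|\ell\|^2$. Also $\langle\nabla P,y\rangle\ge2\|y\|^2-O(\|y\|)$, and the other terms of $F_1$ have bounded gradients. Since $\|\nabla F_1(y)\|=O(1+\|y\|)$, we get $\langle\nabla F_1(y),y+\theta\mathbf 1\rangle\ge0$ once $M$ is large. Then $\langle\nabla f,x/\|x\|\rangle\ge t$. ∎

**Lemma 10.** *Let $N<\frac1{64}\sum_kc_k$, and let $d$ be sufficiently large. An algorithm making $N$ calls to the random instance (16) outputs a point with $f\le\epsilon$ with probability at most $1/4$.*

*Proof.* Condition on the randomness of the algorithm. Let $f_i^{(k)}$ be obtained from $f_i$ by deleting $E_j$ and $\Xi_j$ and setting $y_j=-\theta$, for all $j>k$. It depends only on $U_1,\dots,U_k$ and $S_1,\dots,S_k$.

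Suppose that $k<T$ and $|\langle U_j,x\rangle|<\theta$ for all $j>k$. Then $y_j\in(-2\theta,0)$ for these $j$. Near $x$, the following hold:

- $F_0$, and the terms $E_j,\Xi_j$ with $j\le k$, do not depend on $y_{k+1},\dots,y_T$;
- $E_{k+1}=\Xi_{k+1}$, and this term does not depend on $y_{k+2},\dots,y_T$;
- $E_j=\Xi_j=0$ for $j>k+1$.

Hence $f_i=f_i^{(k+1)}$ near $x$. If $i\notin S_{k+1}$, the two terms with index $k+1$ cancel, and $f_i=f_i^{(k)}$ near $x$.

Consider an ideal oracle with a counter $k$, initially $0$. On a query $(i,x)$, it first increases $k$ by one if $k<T$ and $i\in S_{k+1}$. It then answers with $f_i^{(k)}$.

Call a query or the output *lucky* if $\|x\|\le4M$ and $|\langle U_j,x\rangle|\ge\theta$ for some $j$ exceeding the counter at the time $x$ is chosen. The true and ideal runs agree until the first lucky point. While the counter is below $j$, the ideal run depends on $U$ only through $U_1,\dots,U_{j-1}$. Given these columns, $U_j$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, a lucky point occurs with probability at most
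$$\frac{16M^2T(N+1)}{\theta^2(d-T)},$$
which is at most $1/8$ for large $d$.

By (13) and (16), a point with $f\le\epsilon$ has $\|x\|\le2M$ and $\langle U_T,x\rangle>\theta$. Without a lucky point, success therefore requires the counter to reach $T$.

Let $t_k$ be the number of calls the ideal run takes to move the counter from $k-1$ to $k$, with $t_k=\infty$ if it never does. Until an index in $S_k$ is hit, the indices queried in this stage follow a sequence determined by $U,S_1,\dots,S_{k-1}$. So
$$\mathbb P(t_k<c_k/32)\le p_kc_k/32\le1/16.$$
By Markov's inequality, with probability at least $7/8$, the stages with $t_k<c_k/32$ carry at most half of $\sum_kc_k$. In that event $\sum_kt_k\ge\frac1{64}\sum_kc_k>N$. The success probability is thus at most $1/8+1/8$. ∎

*Proof of Theorem 2.* In the population model, use the first sequence of Lemma 2 with $\tilde\sigma=\sigma$. In the average model, use the second sequence with $\tilde\sigma=\sigma$ when Lemma 2 provides it. Otherwise use the first, constructed with $\varsigma=0$ and $\tilde\sigma=0$. In all cases $\sum_kc_k\ge c\,\mathcal C$. By Lemma 10, some realization of (16) is hard for the given algorithm.

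It remains to remove the constants in Lemma 9. For an absolute integer $C_0$, that lemma gives smoothness constant $C_0$, variance $C_0^2\sigma^2$, and $\Phi(f)\le C_0^2\|\nabla f\|^2$. The functions $f_i(C_0x)$ satisfy the profile inequality exactly, with smoothness constant $C_0^3$ and variance $C_0^4\sigma^2$.

Set $c_0=C_0^{-3}$. Given $(\Phi,L,\sigma)$ as in the theorem, choose units with $L=C_0^3$, so that $\Phi$ is $1$-Lipschitz. Apply the construction with the parameters $(\Phi,1,\sigma/C_0^2)$ and rescale as above. Each block for these parameters is a union of at most $C_0$ original blocks. So the quantities (2) for the two parameter sets agree up to absolute factors, and the theorem follows. ∎
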